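# Passivity of Short-Memory Viscoelastic Rendering: Networks and Even Memory Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gemalmaz, Tolasa, and Patoglu gave the exact passivity bound for haptic rendering of the fractional-order standard linear solid (FO-SLS) when the Grünwald–Letnikov memory length $N$ is odd. We extend this result in two directions, for linear delay-free rendering with nonnegative static stiffness. First, we treat every massless multiport network of elements with nonnegative relaxation spectra, under truncated backward-difference discretization. When all memory lengths are odd, passivity is equivalent to one matrix inequality at the Nyquist frequency. For arbitrary lengths we give a closed-form sufficient condition, which is sharp up to $O(N^{-2})$ for a fixed network with a common length $N$. Second, we determine the exact FO-SLS bound for every even $N$. The critical frequency is unique, and a closed-form test decides whether it is the Nyquist frequency. If it is not, it is the only stationary point of the passivity function in an explicit interval next to the Nyquist frequency. For fixed FO-SLS parameters, every even memory length needs strictly less damping than both neighboring odd lengths.

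## I. Introduction

Fractional-order (FO) models describe creep and stress relaxation with few parameters, which makes them attractive for rendering soft tissue. A real-time implementation has to sample the motion and truncate the memory of each fractional derivative. Both operations affect how much physical damping the haptic interface needs to remain passive.

Colgate and Schenkel [2] express this damping as the maximum of a passivity function over frequency. Truncation makes the function oscillate, so its maximum is hard to locate. Gemalmaz, Tolasa, and Patoglu [1, Lemma 1 and Proposition 1] found that, for the FO-SLS model with odd memory length $N$, the maximum lies at the Nyquist frequency. Their condition on the device damping $b$ is

$$
b>\frac{K_0T}{2}+\frac{K_1T}{2}\,\frac{B_1\Delta_N}{B_1\Delta_N+K_1T^\alpha},
\qquad \Delta_N=\sum_{j=0}^N\binom{\alpha}{j}. \tag{1}
$$

Here $T$ is the sampling period, $K_0$ and $K_1$ are stiffnesses, and $B_1$ and $\alpha$ are the coefficient and order of the FO element.

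Condition (1) concerns one FO element, one arrangement of springs, and one degree of freedom. It also requires $N$ to be odd. For even $N$, it is observed in [1] that the maximum can move away from the Nyquist frequency, and no bound is stated. This study addresses both restrictions.

*Contributions:* Assuming nonnegative static stiffness, which is necessary for passivity, we prove the following.

(i) The Nyquist condition is necessary and sufficient for every massless multiport network of viscoelastic elements with odd memory lengths (Proposition 1). The elements may have different orders, different lengths, and arbitrary nonnegative relaxation spectra. The same proposition gives a sufficient condition for lengths of either parity, and Corollary 1 quantifies its sharpness.

(ii) For the FO-SLS model with any even $N$, we locate the critical frequency and obtain a necessary and sufficient condition (Proposition 2). The condition is in closed form when an explicit number $\Gamma_N$ is nonnegative. Otherwise it requires one scalar root, which is unique in a known interval. The formula (1) at length $N+1$ is always sufficient, whereas the infinite-memory formula is insufficient for all large $N$ (Corollary 2).

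## II. Related Work

### A. Viscoelastic Models

Materials with a nonnegative relaxation spectrum are described by complete Bernstein functions [8]. This class contains springs, dashpots, FO elements, and their tempered and distributed-order variants. The Grünwald–Letnikov formula is the backward-difference case of Lubich's convolution quadrature [9], and its truncation is the short-memory principle [10]. The moment representation used below for the weights is standard; see [11] for its relation to complete Bernstein functions.

Bounding the complex response of an assembly through those of its components is a classical theme in network theory and in the theory of composites [12]. Our Lemma 3 is an argument of this kind, based on virtual work and complementary energy. The new input is the inequality for a truncated element in Lemma 2.

### B. Passivity of Haptic Rendering

The frequency-domain criterion is due to Colgate and Schenkel [2]. Diolaiti et al. [3] used energy arguments to include quantization, delay, and friction. Bianchini et al. [4] studied multi-contact systems through linear matrix inequalities, and Miandashti and Tavakoli [5] treated multi-user systems with delay.

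For particular viscoelastic models, Son and Bhattacharjee [6] analyzed the integer-order SLS, and Tokatli [7] studied FO virtual environments. The closest work is [1], which is the strongest finite-memory result known to us. We recover (1) as a special case, and our proofs do not rely on it.

## III. Preliminaries

### A. Viscoelastic Elements and Networks

An *element* is a force–elongation law, not identically zero, of the form

$$
\phi(s)=K+Bs+\int_{(0,\infty)}\frac{s}{s+\sigma}\,d\Pi(\sigma),
$$

where $K,B\ge0$ and $\Pi$ is a nonnegative measure with $\int(1+\sigma)^{-1}d\Pi<\infty$. The FO element $s^\alpha$, $0<\alpha<1$, has $K=B=0$ and $d\Pi=\pi^{-1}\sin(\pi\alpha)\,\sigma^{\alpha-1}d\sigma$.

A *network* has finitely many elements, port displacements $x$, and massless internal coordinates $y$. The vector of elongations is $Px+Qy$, where $P,Q$ are real matrices and $Q$ has full column rank. If the elements have complex stiffnesses $h_e$ with $\Re h_e>0$, eliminating $y$ by force balance gives the port stiffness

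$$
\mathcal K(h)=P^\top DP-P^\top DQ\,(Q^\top DQ)^{-1}Q^\top DP,\qquad D=\operatorname{diag}(h_e).
$$

This covers series–parallel models, bridges, and linearized trusses.

### B. Short-Memory Discretization

Let $w=z^{-1}$ be the unit delay. An element with memory length $N\ge1$ is rendered by the Taylor polynomial $h(w)$ of order $N$ of $\phi((1-w)/T)$. Springs and dashpots are unaffected by truncation and are assigned $N=1$.

The substitution $r=1/(1+\sigma T)$ gives a finite nonzero measure $\mu\ge0$ on $[0,1]$ such that

$$
\phi\Big(\frac{1-w}{T}\Big)=\int U_r\,d\mu(r),\qquad h=\int h_r\,d\mu(r),\qquad U_r=\frac{1-w}{1-rw},
$$

$$
h_r=1-(1-r)\sum_{j=1}^Nr^{j-1}w^j=\frac{1-w+\epsilon w^{N+1}}{1-rw},\qquad \epsilon=(1-r)r^N. \tag{2}
$$

In particular, $\Re h>0$ for $|w|\le1$, $w\ne1$.

The virtual environment, written as a function of $w$, is

$$
H(w)=K_0+\mathcal K(h(w)), \tag{3}
$$

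where $K_0$ is any real symmetric matrix. It is rational and symmetric. For $0<w<1$ we have $0\preceq\mathcal K(h)\preceq P^\top DP$, which excludes a pole at $w=1$. Hence $H$ has no poles in the closed unit disc.

For $U=(1-w)^\alpha$, the measure $\mu=\mu_\alpha$ is a probability measure on $(0,1)$. The truncation is

$$
S_N(w)=1-\sum_{j=1}^Np_jw^j,\qquad p_j=\Big|\binom\alpha j\Big|=\int(1-r)r^{j-1}d\mu_\alpha .
$$

We have $S_N(-1)=\Delta_N$, and we put $s_N=S_N(1)$. These numbers are called $\Delta_p$ and $\Delta_s$ in [1]. The recursion $p_1=\alpha$, $jp_j=(j-1-\alpha)p_{j-1}$ gives

$$
s_N=\prod_{j=1}^N\Big(1-\frac\alpha j\Big),\qquad Np_N=\alpha s_{N-1}\le\alpha N^{-\alpha}, \tag{4}
$$

$$
1<\Delta_2<\Delta_4<\dots<2^\alpha<\dots<\Delta_3<\Delta_1<2. \tag{5}
$$

### C. Sampled-Data Passivity

The interface has mass matrix $M\succ0$ and damping matrix $b\succeq0$. Its position is sampled, and the output $F_k$ of $H$ is applied through a zero-order hold:

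$$
M\ddot x+b\dot x=F_{\rm user}-F_k\quad\text{on }[kT,(k+1)T).
$$

The system is *passive* if, starting from rest with zero history, the work done by the user up to any instant is nonnegative. This definition includes the boundary case, so our bounds are non-strict where those of [1], [2] are strict.

For $\theta=\omega T\in(0,\pi]$ we write

$$
w=e^{-i\theta},\quad \rho=|1-w|=2\sin\tfrac\theta2,\quad \xi=\rho^2,\quad \tau=\cot\tfrac\theta2,\quad v=1+i\tau .
$$

Then $1-w=\xi v/2$, and the passivity function is

$$
f(\theta)=\frac{T\,\Re\{(1-w)H(w)\}}{2(1-\cos\theta)}=\frac T2\,\Re\{vH(w)\}.
$$

The next lemma is the criterion of [2] in matrix form. We include a proof to make the role of the static stiffness $H(1)$ explicit.

**Lemma 1.** *The system is passive if and only if $H(1)\succeq0$ and $b\succeq f(\theta)$ for all $\theta\in(0,\pi]$.*

*Proof.* Freeze the motion at the final instant, and let $\delta_k=x((k+1)T)-x(kT)$. Discarding the kinetic energy and applying Cauchy–Schwarz on each sampling interval shows that the user's work is at least

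$$
\mathcal E(\delta)=\sum_k\delta_k^\top\big(b\,\delta_k/T+F_k\big).
$$

For any finitely supported $\delta$, this value is approached by smooth motions that end at rest. So passivity is equivalent to $\mathcal E\ge0$.

Split $H$ into $H(1)$ and $H-H(1)$. Sum the first part directly, and apply Parseval's identity to the second, using $w/(1-w)=-v/2$. With $x_\infty=\sum\delta_k$ and $\hat\delta=\sum\delta_kw^k$, this gives

$$
\mathcal E=\tfrac12x_\infty^\top H(1)x_\infty+\frac1{2\pi T}\int_{-\pi}^{\pi}\hat\delta^*\,(b-f)\,\hat\delta\,d\theta,
$$

where $f$ extends to an even continuous function. Sufficiency follows.

Conversely, dividing a fixed $x_\infty$ into $L$ equal steps and letting $L\to\infty$ gives $H(1)\succeq0$. The polynomials vanishing at $w=1$ have $x_\infty=0$ and are dense in $H^2$. Concentrating them near $\pm\theta$ gives $b\succeq f(\theta)$. ∎

## IV. Passivity of Viscoelastic Networks under Short-Memory Discretization

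We estimate the compliance $1/h$ of each element, because this estimate survives interconnection. For real $\kappa$ and $h=X+iY\neq0$, direct expansion gives

$$
\begin{aligned}
\kappa^2-|\kappa w+(1-w)h|^2
&=\xi|h|^2\big(\kappa\,\Re\{v/h\}-1\big)\\
&=\xi\big[X(\kappa-X)+Y(\kappa\tau-Y)\big].
\end{aligned} \tag{6}
$$

**Lemma 2.** *For an element $\phi$ with any memory length $N\ge1$, let*

$$
\kappa=\phi(2/T)+\big|h(-1)-\phi(2/T)\big|. \tag{7}
$$

*Then $\Re\{v/h\}\ge1/\kappa$ for all $\theta\in(0,\pi]$. If $N$ is odd, then $\kappa=h(-1)$.*

*Proof.* By (2), $\kappa=\int\kappa_r\,d\mu$ with $\kappa_r=(2+\epsilon)/(1+r)\ge1$, and $\kappa=h(-1)$ for odd $N$. By (6) and the triangle inequality, it suffices to prove, for each $r$,

$$
|\kappa_rw+(1-w)h_r|\le\kappa_r. \tag{8}
$$

If $\theta\le\pi/(2N)$, the real and imaginary parts of $h_r$ lie in $[0,1]$, and $\tau\ge1$. Then (8) follows from (6).

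Now let $\theta\ge\pi/(2N)$, so that $\rho\ge\sqrt2/N$. Put $q=|1-rw|$. Then

$$
q^2=(1-r)^2+r\xi,\qquad 4q^2-(1+r)^2\xi=(1-r)^2(4-\xi). \tag{9}
$$

Multiply (8) by $q$ and use $(1-w)^2=-\xi w$. It is enough to show

$$
|\kappa_r(1-rw)-\xi|\le\kappa_rq-\epsilon\rho .
$$

The right side is nonnegative, since (9) gives $\kappa_rq\ge\rho$. The square of the right side minus that of the left, divided by $\xi$, is

$$
\epsilon^2+2\kappa_r(1-r)-(1-\kappa_rr)\xi-\frac{2\kappa_r\epsilon q}{\rho}.
$$

This vanishes at $\xi=4$, so it equals

$$
(1-\kappa_rr)(4-\xi)-\kappa_r\epsilon\Big(\frac{2q}\rho-1-r\Big). \tag{10}
$$

Using $1-r^{N+1}\ge(N+1)\epsilon$, and then (9) with $q\ge1-r$, we have

$$
1-\kappa_rr=\frac{(1-r)(1-r^{N+1})}{1+r}\ge\frac{(1-r)(N+1)\epsilon}{1+r},
\qquad
\frac{2q}\rho-1-r\le\frac{(1-r)(4-\xi)}{2\rho}.
$$

Therefore (10) is at least

$$
\frac{(1-r)\,\epsilon\,(4-\xi)}{1+r}\Big(N+1-\frac{2+\epsilon}{2\rho}\Big).
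$$

This is nonnegative because $\epsilon\le1/4$ and $\rho\ge\sqrt2/N$. ∎

**Lemma 3.** *Fix $\theta$. If $\Re\{v/h_e\}\ge1/\kappa_e>0$ for every element, then $\Re\{v\mathcal K(h)\}\preceq\mathcal K(\kappa)$.*

*Proof.* Fix a real port displacement $x$. Let $\varepsilon$ and $\varepsilon^0$ be the equilibrium elongations for the stiffnesses $h_e$ and $\kappa_e$, and put $F_e=h_e\varepsilon_e$. Since $Q^\top F=0$,

$$
Z:=x^\top\mathcal K(h)x=\sum_e\varepsilon^0_eF_e=\sum_e\bar\varepsilon_eF_e=\sum_e|F_e|^2/\bar h_e .
$$

Since $v+\bar v=2$,

$$
\Re\{vZ\}=2\Re Z-\Re\{v\bar Z\}
\le\sum_e\Big(2\varepsilon_e^0\,\Re F_e-\frac{|F_e|^2}{\kappa_e}\Big)
\le\sum_e\kappa_e(\varepsilon^0_e)^2=x^\top\mathcal K(\kappa)x. \qquad∎
$$

**Proposition 1.** *Consider any network (3) with memory lengths $N_e\ge1$, and define $\kappa_e$ by (7).*

*(a) If every $N_e$ is odd, the system is passive if and only if*

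$$
H(1)\succeq0\qquad\text{and}\qquad b\succeq\frac T2H(-1).
$$

*(b) For arbitrary $N_e$, the system is passive if*

$$
H(1)\succeq0\qquad\text{and}\qquad b\succeq\hat b:=\frac T2\big(K_0+\mathcal K(\kappa)\big).
$$

*Proof.* Lemmas 2 and 3 give $f(\theta)\preceq\hat b$ for all $\theta$. If all lengths are odd, then $\hat b=\frac T2H(-1)=f(\pi)$. Apply Lemma 1. ∎

**Corollary 1.** *Fix a network and $T$, and truncate all elements at a common even length $N$. Then $f\big(N\pi/(N+1)\big)=\hat b+O(N^{-2})$. Thus the bound in Proposition 1(b) is necessary up to $O(N^{-2})$.*

*Proof.* At this frequency $w^{N+1}=1$, so $h_e$ agrees with

$$
\tilde h_e(w)=\int\frac{1-w+\epsilon}{1-rw}\,d\mu_e .
$$

These functions are holomorphic and bounded near $w=-1$, uniformly in $N$, and $\tilde h_e(-1)=\kappa_e\ge\mu_e([0,1])$. Their real parts are therefore uniformly positive on a fixed neighborhood of $-1$. There, $\Re\{v\mathcal K(\tilde h)\}$ is an even function of $\pi-\theta$ with uniformly bounded second derivative. Its value at $\theta=\pi$ is $\mathcal K(\kappa)$, and Taylor's formula finishes the proof. ∎

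**Remark 1.** Table I lists some cases of Proposition 1(a). Its first row is (1).

**Table I.** Exact bounds for odd $N_j$, with $D_j=B_jT^{-\alpha_j}\sum_{k=0}^{N_j}\binom{\alpha_j}{k}$.

| Model | Least damping |
|---|---|
| FO-SLS [1] | $\frac T2\big(K_0+\frac{K_1D_1}{K_1+D_1}\big)$ |
| Generalized FO Maxwell | $\frac T2\big(K_0+\sum_j\frac{K_jD_j}{K_j+D_j}\big)$ |
| FO Kelvin–Voigt units in series | $\frac T2\big(\sum_j\frac1{K_j+D_j}\big)^{-1}$ |
| Two FO elements in series | $\frac T2\,\frac{D_1D_2}{D_1+D_2}$ |

**Remark 2.** The condition $H(1)\succeq0$ is automatic when $K_0\succeq0$, and it is not listed in [1, Proposition 1]. It matters when $K_0<0$, as in the models identified in [1]. The fit there with $N=101$ has $H(1)\approx0.44>0$. However, $s_N\to0$, so an FO-SLS model with fixed parameters and $K_0<0$ is not passive for large $N$, whatever the damping.

## V. Passivity of the FO-SLS Model with Even Memory Length

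Let $K_1,B_1,T>0$ and $0<\alpha<1$. The FO-SLS model is

$$
H=K_0+\frac{K_1S_N}{\lambda+S_N},\qquad \lambda=\frac{K_1T^\alpha}{B_1}.
$$

Put $t=\pi-\theta\in[0,\pi)$ and $G=\lambda+S_N$. Lemma 2 gives $\Re\{v/G\}>0$, so we can write

$$
f=\mathcal B(g(t)),\qquad g(t)=\frac1{\Re\{v/G\}}-\lambda,\qquad
\mathcal B(c)=\frac T2\Big(K_0+\frac{K_1c}{\lambda+c}\Big). \tag{11}
$$

Here $g(0)=\Delta_N$ and $\mathcal B'>0$ on $(-\lambda,\infty)$. It remains to maximize $g$.

In Lemmas 4–6, $N\ge2$ is even, $n=N+1$, and any $\lambda\ge0$ is allowed. For a real level $c$, define

$$
\kappa=\lambda+c,\qquad R=\kappa w+(1-w)G,\qquad \Psi_c(t)=\kappa^2-|R|^2 .
$$

By (6),

$$
\Psi_c(t)=\xi|G|^2\,\Re\{v/G\}\;\big(c-g(t)\big), \tag{12}
$$

so $\Psi_c$ has the sign of $c-g$.

### A. Behavior near the Nyquist Frequency

Put $d_j=p_{j-1}-p_j$ and $\eta=1+\alpha-c$. Then $R=\sum_{j=0}^na_jw^j$, where

$$
a_0=1+\lambda,\qquad a_1=-\eta,\qquad a_j=d_j\ \ (2\le j\le N),\qquad a_n=p_N .
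$$

With $\gamma_j=\sum_{m=0}^{n-j}a_ma_{m+j}$, we have

$$
\Psi_c'(t)=2\sum_{j=1}^n(-1)^jj\,\gamma_j\sin jt. \tag{13}
$$

The condition $c\le\Delta_3$ is equivalent to $\eta\ge d_3$. From $jd_j=(1+\alpha)p_{j-1}$, the sequence $j^2d_j$ is decreasing, and

$$
d_2=\tfrac{\alpha(1+\alpha)}2,\qquad d_3=\tfrac{1-\alpha}3d_2,\qquad d_4\le\tfrac12d_3,\qquad d_5\le\tfrac1{10}d_2,
$$

$$
\sum_{j\ge2}d_j=\alpha,\qquad \sum_{j\ge3}d_j=p_2\le\tfrac18,\qquad 9d_3=\tfrac32\alpha(1-\alpha^2)\le\tfrac1{\sqrt3}.
$$

**Lemma 4.** *Let $c\le\Delta_3$ and $\beta_1\ge\dots\ge\beta_N\ge0$, with $\beta_1>0$. If $N\ge4$, assume also that*

$$
(n-m)^2\beta_{n-m}\le2Nm\,\beta_{\min(m,2)},\qquad 1\le m\le N. \tag{14}
$$

*Then $\Sigma:=\sum_{j=1}^N(-1)^jj^2\gamma_j\beta_j>0$.*

*Proof.* For $N=2$, we have $\Sigma=-\gamma_1(\beta_1-\beta_2)+(4\gamma_2-\gamma_1)\beta_2$. Both coefficients are positive:

$$
-\gamma_1\ge d_3(1+d_2)-d_2p_2=d_3\big(1-\alpha+\tfrac{\alpha^2}2\big),\qquad
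4\gamma_2-\gamma_1\ge\eta(1-4p_2)+d_2(4-p_2).
$$

For $N\ge4$, split the products $a_ma_{m+j}$ in $\Sigma$ into four groups.

*Group 1: $j=1$ and $m<N$.* Since $\sum_{m\ge2}d_md_{m+1}\le d_2d_3+p_2d_4\le\eta(d_2+\frac1{16})$, the contribution is

$$
\beta_1\Big[\eta(a_0+d_2)-\sum_{m=2}^{N-1}d_md_{m+1}\Big]\ge\tfrac{15}{16}\eta\beta_1 .
$$

*Group 2: $j\ge2$ and $m=0$.* This is an alternating sum with nonincreasing terms, and $a_0\ge1$. It is at least

$$
4d_2\beta_2-9d_3\beta_3\ge(1+3\alpha)d_2\beta_2 .
$$

*Group 3: $j\ge2$, $m\ge1$, and $m+j\le N$.* Write

$$
j^2d_{m+j}\beta_j=\Big(\frac j{m+j}\Big)^2\cdot(m+j)^2d_{m+j}\beta_j .
$$

The first factor increases with $j$ and lies in $[0,1]$, so its alternating partial sums have modulus at most one. The second factor is nonincreasing. By Abel summation, the alternating sum over $j\ge j_0$ has modulus at most $(m+j_0)^2d_{m+j_0}\beta_{j_0}$.

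For $m=1$, take $j_0=2$. For $m\ge2$, drop the nonnegative term $j=2$ and take $j_0=3$. The contribution is at least

$$
-9d_3\eta\beta_2-25\alpha d_5\beta_3\ge-\tfrac1{\sqrt3}\eta\beta_1-\tfrac52\alpha d_2\beta_2 .
$$

*Group 4: $m+j=n$.* By (14), the contribution has modulus at most

$$
2Np_N\Big(\eta\beta_1+\beta_2\sum_{m=2}^Nmd_m\Big).
$$

By (4),

$$
2Np_N\le2\alpha s_3=\tfrac13\alpha(1-\alpha)(2-\alpha)(3-\alpha)\le\tfrac13,
$$

$$
2Np_N\sum_{m=2}^Nmd_m=2\alpha(1+\alpha)s_{N-1}(1-s_{N-1})\le d_2 .
$$

The first line uses $\alpha(3-\alpha)+(1-\alpha)(2-\alpha)=2$.

Adding the four groups gives

$$
\Sigma\ge\Big(\tfrac{15}{16}-\tfrac1{\sqrt3}-\tfrac13\Big)\eta\beta_1+\tfrac\alpha2d_2\beta_2>0. \qquad∎
$$

We now apply a Sturm comparison with $\sin nt$.

**Lemma 5.** *Let $c\le\Delta_3$. Then $\Psi_c'(t)/\sin nt$ is strictly increasing on $(0,\pi/n)$, and $\Psi_c'>0$ on $[\pi/n,\pi/N]$. In particular,*

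$$
\Psi_c(t)>\Psi_c(0)+\Psi_c''(0)\,\frac{1-\cos nt}{n^2},\qquad 0<t\le\pi/n. \tag{15}
$$

*Proof.* For $0<t\le\pi/n$, take $\beta_j=(n^2-j^2)\sin(jt)/j$. These weights are positive and decreasing, and

$$
(n-m)^2\beta_{n-m}\le(n-m)^2\,m\,(2n-m)\sin t .
$$

For $m=1$, this is at most $2N\beta_1$. For $m\ge2$, it is at most $2Nm(n-2)^2\sin t$. Since $\cos t\ge1-2/n$, we have $\beta_2=(n^2-4)\sin t\cos t\ge(n-2)^2\sin t$. So (14) holds.

By (13) and Lemma 4, $\Psi_c'''+n^2\Psi_c'=2\Sigma>0$. The function $\Psi_c''\sin nt-n\Psi_c'\cos nt$ vanishes at $0$ and has derivative $(\Psi_c'''+n^2\Psi_c')\sin nt$. It is therefore positive on $(0,\pi/n)$, which proves the first claim. The ratio $\Psi_c'/\sin nt$ tends to $\Psi_c''(0)/n$ as $t\to0$, and integration gives (15).

For $\pi/n\le t\le\pi/N$, take $\beta_j=\sin(jt)/j$. These weights are nonnegative and decreasing, and

$$
(n-m)^2\beta_{n-m}\le N\big(\pi-(n-m)t\big)\le Nmt .
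$$

If $N\ge4$, then $t\le\sin2t=2\beta_2\le2\beta_1$, so (14) holds. By Lemma 4, the terms $j\le N$ in (13) have a positive sum. The term $j=n$ is nonnegative, because $n$ is odd, $\gamma_n>0$, and $\sin nt\le0$. ∎

### B. The Critical Frequency

Define

$$
\Gamma_N=\frac{3+\alpha}2(\Delta_N-s_N)-\frac{\alpha(\Delta_N-s_N)^2}{\lambda+\Delta_N}-Ns_N. \tag{16}
$$

**Lemma 6.** *The function $g$ has a unique maximizer $t^\star$ on $[0,\pi)$, and $g(t^\star)<\Delta_{N+1}$. If $\Gamma_N\ge0$, then $t^\star=0$. If $\Gamma_N<0$, then $t^\star$ is the unique zero of $g'$ in $(0,\pi/n)$.*

*Proof.* *Step 1: values at $t=0$.* Put $\zeta=-w=e^{it}$. The binomial recursion gives

$$
(1+\zeta)\frac{dS_N}{d\zeta}=\alpha S_N-\alpha s_N\zeta^N .
$$

Hence $dS_N/d\zeta$ at $\zeta=1$ is $u=\alpha(\Delta_N-s_N)/2>0$. Let $\delta=c-\Delta_N$, and let $R_m$ be the value of $(\zeta\,d/d\zeta)^mR$ at $\zeta=1$. Differentiating the identity once more and using $R=(1+\zeta)G-\kappa\zeta$, we get

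$$
R_0=\lambda+\Delta_N-\delta,\qquad R_1=2u-\delta,\qquad R_2=(3+\alpha)u-\alpha Ns_N-\delta,
$$

$$
\Psi_c(0)=4\delta(\lambda+\Delta_N),\qquad \Psi_c''(0)=2(R_0R_2-R_1^2).
$$

For $c=\Delta_N$, this reads

$$
\Psi_c(0)=0,\qquad \Psi_c''(0)=2\alpha(\lambda+\Delta_N)\Gamma_N. \tag{17}
$$

For $c=\Delta_{N+1}$, we have $\delta=p_n$ and $\alpha s_N=np_n$. Thus

$$
\tfrac{n^2}4\Psi_c(0)+\tfrac12\Psi_c''(0)=R_0\big[(3+\alpha)u+Np_n\big]+n^2p_n^2-(2u-p_n)^2 .
$$

This is positive because $R_0\ge\alpha\Delta_N-np_n=2u$. Also $\Psi_c(0)>0$. The right side of (15) is affine in $\cos nt$ and positive at both ends, so Lemma 5 gives $\Psi_c>0$ on $[0,\pi/N]$. That is,

$$
g(t)<\Delta_{N+1}\le\Delta_3\qquad\text{on }[0,\pi/N]. \tag{18}
$$

*Step 2: the maximum on $[0,\pi/N]$.* By (18), Lemma 5 applies with $c=g(t_1)$ for every $t_1$ in this interval. By (12), $\Psi_c'(t_1)$ then has the sign of $-g'(t_1)$. Hence $g'<0$ on $[\pi/n,\pi/N]$.

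Suppose $g'(t_1)=0$ with $0<t_1<\pi/n$. By Lemma 5, $\Psi_c'$ is negative on $(0,t_1)$ and positive on $(t_1,\pi/N]$. So $t_1$ is the unique maximizer of $g$ on $[0,\pi/N]$. In particular, there is at most one such $t_1$.

If $\Gamma_N\ge0$, then (15) and (17) show that $0$ is the unique maximizer on $[0,\pi/N]$. If $\Gamma_N<0$, then (17) gives $g(t)>g(0)$ for small $t>0$, so the maximizer lies in $(0,\pi/n)$.

Call the maximizer $t^\star$, and fix $c=g(t^\star)$ from now on. Then $1<c<2$, $\Psi_c\ge0$ on $[0,\pi/N]$, and $\Psi_c(\pi/N)>0$. It remains to show that $\Psi_c>0$ on $(\pi/N,\pi)$.

*Step 3: $N=2$, and low frequencies.* If $N=2$, then $\Psi_c$ is a cubic in $\cos\theta$ that vanishes at $\theta=0$. So $\Psi_c/\xi$ is a quadratic in $\cos\theta$, with leading coefficient $4\gamma_3>0$. It vanishes at $t^\star<\pi/2$ and is positive at $t=\pi/2$. By convexity it is positive for $t>\pi/2$.

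Assume $N\ge4$, and put $t_2=\pi-\pi/(2N)$. For $t\ge t_2$ we have $0<\Re G\le\lambda+1<\kappa$, $0\le\Im G\le1$, and $\tau\ge1$. Thus $\Psi_c>0$ there, by (6).

*Step 4: an envelope for $|R|$.* We have $|R|=|C+E|$, where

$$
C=(1-\bar w)(\lambda+U)-\kappa,\qquad E=(1-\bar w)(S_N-U).
$$

By (2), with $\nu=(1-r)/(1+r)$,

$$
E=-e^{iNt}\chi,\qquad \chi=\int\epsilon\,U_r\,d\mu_\alpha=\int\frac{2\epsilon}{1+r}\,\frac{d\mu_\alpha}{1-i\nu\tau}.
$$

We establish four facts.

**(a) $|E|$ is nonincreasing in $t$, and $|E|\le p_N$.** Write $|\chi|^2$ as a double integral. Its kernel is

$$
\Re\frac1{(1-i\nu\tau)(1+i\nu'\tau)}
=\frac1{\nu+\nu'}\Big(\frac{\nu}{1+\nu^2\tau^2}+\frac{\nu'}{1+\nu'^2\tau^2}\Big),
$$

which decreases with $\tau=\tan(t/2)$. At $t=0$, use $2\epsilon/(1+r)\le(1-r)r^{N-1}$.

**(b) $|C|^2$ is a convex function of $\xi$.** Applying (6) to $\lambda+U$ gives

$$
|C|^2=\kappa^2-\lambda c\,\xi+\xi^{1+\alpha}+\lambda\,\xi\,\Re\{vU\}-c\,\xi\,\Re\{\bar vU\}.
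$$

For $0<r<1$, with $q^2=(1-r)^2+r\xi$,

$$
\Re\{vU_r\}=\frac1r\Big(1-\frac{1-r^2}{q^2}\Big),\qquad \Re\{\bar vU_r\}=1+\frac{1-r^2}{q^2}.
$$

Since $\xi/q^2$ is concave in $\xi$, the claim follows by integration against $\mu_\alpha$.

**(c) There is $t_0\in(0,\pi/N]$ with $|C(t_0)|+|E(t_0)|\le\kappa$.** We have $C(0)=\lambda+2^{1+\alpha}-c>0$. For $t>0$,

$$
\Im C=-\lambda\rho\sin\tfrac t2-\rho^{1+\alpha}\sin\tfrac{(1-\alpha)t}2<0 .
$$

So $C$ has a continuous argument in $(-\pi,0]$. Likewise, $\chi$ has a continuous argument in $[0,\pi/2)$. The phase difference between $E$ and $C$ is $Nt-\pi+\arg\chi-\arg C$. It equals $-\pi$ at $t=0$ and is nonnegative at $t=\pi/N$, so it vanishes at some $t_0$. There, $|C|+|E|=|R|\le\kappa$.

**(d) $|C(t_2)|<\kappa-p_N$.** At $t_2$, we have $\theta\le\pi/8$ and $\sqrt2/N\le\rho\le1$. Also $\Im U=\rho^\alpha\sin(\alpha t_2/2)\ge\alpha\rho^\alpha\cos(\theta/2)$. By (6) and (4),

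$$
\kappa^2-|C|^2\ge\kappa\,\xi\,(\tau-1)\,\Im U
\ge\kappa\alpha\rho^{1+\alpha}(1+\cos\theta-\sin\theta)
\ge\tfrac{3}{2}\sqrt2\,\kappa\alpha N^{-1-\alpha}>2\kappa p_N .
$$

This proves (d).

By (a), (c), and (d), the inequality $|C|\le\kappa-|E(t_0)|$ holds at $t_0$ and holds strictly at $t_2$. By (b), it holds strictly on $(t_0,t_2]$. By (a), $|R|\le|C|+|E|<\kappa$ on that interval. Together with Step 3, this gives $\Psi_c>0$ on $(\pi/N,\pi)$. ∎

### C. Passivity Bounds

Let $b_N=\max_\theta f(\theta)$. For odd $N$, Proposition 1 gives $b_N=\mathcal B(\Delta_N)$, the right side of (1).

**Proposition 2.** *Consider the FO-SLS model with $K_1,B_1,T>0$, $0<\alpha<1$, and even $N\ge2$. The passivity function has a unique maximizer $\theta^\star\in(0,\pi]$. The system is passive if and only if*

$$
K_0+\frac{K_1s_N}{\lambda+s_N}\ge0\qquad\text{and}\qquad b\ge b_N=f(\theta^\star).
$$

*With $\Gamma_N$ as in (16):*

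*(a) If $\Gamma_N\ge0$, then $\theta^\star=\pi$ and*

$$
b_N=\frac{K_0T}{2}+\frac{K_1T}{2}\,\frac{B_1\Delta_N}{B_1\Delta_N+K_1T^\alpha}.
$$

*(b) If $\Gamma_N<0$, then $b_N$ is strictly larger than this value, and $\theta^\star$ is the unique zero of $f'$ in $\big(\frac{N\pi}{N+1},\pi\big)$.*

*Proof.* Combine (11) with Lemmas 1 and 6. ∎

In case (b), $f'$ changes sign from positive to negative at $\theta^\star$, so bisection computes the exact bound.

**Corollary 2.** *Fix the FO-SLS parameters and $T$. For every even $N\ge2$,*

$$
b_N<b_{N+1}<b_{N-1}.
$$

*As $N\to\infty$ through even values,*

$$
b_{N+1}-b_N=O(N^{-2}),\qquad
b_N-\mathcal B(2^\alpha)\sim\frac{\alpha\,\mathcal B'(2^\alpha)}{2\,\Gamma(1-\alpha)}\,N^{-1-\alpha},
$$

*where $\Gamma(\cdot)$ is the Gamma function. In particular, the infinite-memory bound $\mathcal B(2^\alpha)$ is insufficient for all large $N$.*

*Proof.* The inequalities follow from Lemma 6 and (5). By Corollary 1, $b_N\ge\hat b-O(N^{-2})$. Moreover,

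$$
\hat b=\mathcal B\Big(\int\frac{2+\epsilon}{1+r}\,d\mu_\alpha\Big)\ge\mathcal B\Big(\int\frac{2+r\epsilon}{1+r}\,d\mu_\alpha\Big)=b_{N+1}.
$$

This proves the first estimate. The second follows from it, since

$$
\tfrac12p_{N+2}\le\Delta_{N+1}-2^\alpha=\int\frac{r\epsilon}{1+r}\,d\mu_\alpha\le\tfrac12p_{N+1}
$$

and $p_N\sim\alpha N^{-1-\alpha}/\Gamma(1-\alpha)$. For odd $N$, (5) already gives $b_N>\mathcal B(2^\alpha)$. ∎

**Corollary 3.** *In Proposition 1(b), any FO element $Bs^\alpha$ with even length $N$ may be assigned the smaller constant $\kappa_e=BT^{-\alpha}\Delta_{N+1}$. Hence, for a network of springs, dashpots, and FO elements with $H(1)\succeq0$, rounding every even length up by one in the Nyquist formula gives a sufficient damping.*

*Proof.* Lemma 6 with $\lambda=0$ gives $\Re\{v/S_N\}>1/\Delta_{N+1}$. Apply Lemmas 3 and 1. ∎

**Remark 3.** Both cases of Proposition 2 occur. Take the illustrative parameters of [1]: $K_0=0$, $K_1=B_1=1$, $\alpha=0.5$, and $T=0.001$. Formula (16) gives:

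| $N$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $\Gamma_N$ | 0.64 | 0.43 | 0.23 | 0.04 | −0.13 |

The maximum stays at the Nyquist frequency for even $N\le8$ and leaves it at $N=10$. In general, the shift described in [1, Remark 1] occurs exactly when $\Gamma_N<0$. For fixed parameters this holds for all large even $N$, because $Ns_N\to\infty$.

## VI. Conclusions

For linear delay-free rendering with nonnegative static stiffness, the Nyquist formula is exact for every massless viscoelastic network whose memory lengths are odd. For the FO-SLS model, the exact bound is now determined for every memory length. With the parameters fixed, an even length always needs less damping than either neighboring odd length.

For general networks with even lengths, our conditions are sufficient, and sharp up to $O(N^{-2})$ when the length is common. We have not determined the exact bound in that case. The results are analytical, and no new experiments are reported.
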